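# TESTING FOR ZERO MEAN WHEN THE SIGN CHANGES ACROSS A SMOOTH BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $y_i=F(x_i)+\varepsilon_i$ at $n$ independent uniform points of $[0,1]^d$, $d\ge2$, and test whether $F=0$. The errors are symmetric, their unknown distribution may depend on the design point, and their median absolute value is bounded. Under the alternative, $F$ is bounded but need not be smooth. It is only assumed to be nonnegative below the graph of an unknown function of Hölderian smoothness $\gamma$, and nonpositive above it. We determine the minimax rate of testing in the $L_1$-norm for all $d$ and $\gamma$: up to constants in general, and up to logarithms for an explicit set of critical pairs. The rate has up to five regimes. If $d\ge3$, there is a range of $\gamma$ over which it does not depend on $\gamma$, and a range over which it equals the classical rate for estimating the boundary. A single symmetrization test attains all these rates up to logarithms. The same results hold for binary responses, for which we also find the rates of testing in the Kolmogorov–Smirnov distances generated by smooth boundaries, by lower layers ($d\ge3$) and by convex sets ($d\ge4$).

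*Key words:* adaptive test, boundary fragment, heteroscedasticity, minimax hypothesis testing, symmetrization.

*Mathematics Subject Classification:* 62G10, 62C20, 62H30.

## 1. Introduction

Suppose that $y_i=F(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the errors are independent and symmetric but need not be identically distributed. We want to test $H_0:F=0$. Our aim is to find how small a signal can be detected when nothing is known about it except that it is bounded and that the region where it is positive has a regular shape.

The question comes from Durot and Rozenholc (2006). They project the data on several partitions and calibrate each projection by random changes of sign, which guarantees the level under symmetry alone. Smoothness plays no role in the argument that motivates their test: random signs reduce the projection of the mean vector as soon as this vector has constant sign on each cell. Their rates of testing, however, require $F$ itself to be smooth, as do the classical ones (Ingster and Suslina, 2003; Baraud *et al.*, 2003). An assumption on signs alone is natural when the scale of the errors is arbitrary, since it is unaffected when $y_i$ is multiplied by a positive function of $x_i$.

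The standard model for a regular region is the boundary fragment. Write $x=(u,t)\in[0,1]^{d-1}\times[0,1]$ and let

$$G_g=\{(u,t)\in[0,1]^d:\ t\le g(u)\},\tag{1}$$

where $g$ has Hölderian smoothness $\gamma$. Such a set can be estimated from a noisy image at the minimax rate $n^{-\gamma/(\gamma+d-1)}$ (Korostelev and Tsybakov, 1993). In classification, Mammen and Tsybakov (1999) assume that the difference between two densities changes sign across such a boundary, with no smoothness assumption on the densities. We consider the corresponding detection problem.

Several related testing problems have been studied. In dimension one, Diakonikolas *et al.* (2015) obtain the rate $K^{1/4}n^{-1/2}$ for densities whose difference has $K$ sign changes. Arias-Castro *et al.* (2006, 2008) detect a nonnegative signal carried by an unknown curve or path. Tang and Yang (2023) measure separation by integrals against smooth functions. Bun *et al.* (2026) allow a general class of bounded functions and relate the problem to complexity measures from learning theory. To our knowledge, the minimax rate for a sign change across an unknown hypersurface was not known.

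Let

$$d_*=\min(d,6),\qquad \gamma_1=\max\Big(1,\frac{d-2}4\Big),\qquad \gamma_2=\frac{2(d-1)}{d_*},$$

so that $1\le\gamma_1\le\gamma_2\le d-1$. For a uniform random design, $|F|\le1$ and errors with bounded median absolute value, we prove that the minimax rate for $\|F\|_1$ is $n^{-1/\kappa}$, where $\kappa=\kappa(d,\gamma)$ is defined by the following table.

| Range of $\gamma$ | $n^{-1/\kappa}$ |
|---|---|
| $0<\gamma\le1$ | $n^{-2\gamma/(3\gamma+d-1)}$ |
| $1\le\gamma\le\gamma_1$ | $n^{-2\gamma/(4\gamma+d-2)}$ |
| $\gamma_1\le\gamma\le\gamma_2$ | $n^{-2/(d_*+2)}$ |
| $\gamma_2\le\gamma\le d-1$ | $n^{-\gamma/(\gamma+d-1)}$ |
| $\gamma\ge d-1$ | $n^{-1/2}$ |

The upper and lower bounds agree up to constants, except in the critical cases listed in Section 5, where they agree up to logarithms. All five ranges have positive length when $d\ge7$. For $d=10$, for instance, the transitions are at $\gamma=1,2,3,9$.

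Two features contrast with the theory for smooth signals. In the third range, a smoother boundary brings no gain. In the fourth range, the rate of testing equals the rate of estimation, whereas for Hölderian signals it is polynomially faster.

The lower bounds hide a thin layer along a random surface whose height and slope are randomized at every scale. The use of an unpredictable random object follows Arias-Castro *et al.* (2008), who rely on the paths of Benjamini *et al.* (1998) and Häggström and Mossel (1998). Here we must also exploit cancellation between the positive and negative parts of the signal. We do so by combining Plancherel's identity with an exponential inequality on trees. For $d\ge7$, the matching upper bound uses a variant of the regularized distance of Stein (1970, Chapter VI).

Section 2 defines the tests, and Section 3 gives a version that does not depend on $\gamma$. Their power is bounded in Section 4. The main results are stated in Section 5, and the proofs are in Section 6.

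## 2. The Testing Procedure

The pairs $(x_i,y_i)$, $i=1,\dots,n$, are independent and identically distributed, $x_i$ is uniform on $[0,1]^d$, $d\ge2$ and $n\ge3$. We consider two models.

- *Regression model.* We have $y_i=F(x_i)+\varepsilon_i$ with $|F|\le1$. Given $x_i$, the error is symmetric and $P(|\varepsilon_i|\le\sigma\mid x_i)\ge1/2$, where $\sigma\ge2$ is fixed. Its conditional distribution is otherwise arbitrary.
- *Binary model.* We have $y_i\in\{-1,1\}$ and $F(x_i)=E(y_i\mid x_i)$.

In both models, $y_i$ is conditionally symmetric when $F=0$. We fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

**Notation:**

- $k=d-1$ and $r=k/\gamma$.
- $|A|$ is the Lebesgue measure of $A$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L_2([0,1]^d)$.
- $v_i=\tanh(y_i)$. The vector $w$ consists of independent random signs, independent of the data, and $w\times v$ is the coordinatewise product.
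- For a subspace $S$ of $L_2([0,1]^d)$ with orthonormal basis $\varphi_1,\dots,\varphi_{D_S}$, $\Pi_S$ is the orthogonal projector onto $S$, and
$$K_S(x,x')=\sum_{j}\varphi_j(x)\varphi_j(x'),\qquad T_S(v)=\sum_{j}\Big(\sum_{i}v_i\varphi_j(x_i)\Big)^2 .$$

We use the construction of Durot and Rozenholc (2006), with bounded responses and general subspaces. Let $\mathcal M$ be a finite collection of finite-dimensional subspaces, with positive weights $\alpha_S$ whose sum is at most $\alpha$. A set $A$ of positive measure is identified with the span of $\mathbf 1_A$, and null sets are discarded. Let $q_S$ be the $(1-\alpha_S)$-quantile of $T_S(w\times v)$ given the data. We reject $H_0$ if

$$\max_{S\in\mathcal M}\{T_S(v)-q_S\}>0.\tag{2}$$

The level is controlled by their argument.

**Theorem 1.** *If the distribution of $y_i$ given $x_i$ is symmetric, then (2) has probability at most $\alpha$.*

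## 3. Practical Implementation

For integers $j,l\ge0$, cut $[0,1]^d$ into dyadic boxes of side $2^{-j}$ in the first $k$ coordinates and of height $2^{-l}$. Let $S_{j,l}$ be the space of functions that are polynomials of degree at most $d$ on each box. The collection $\mathcal M^*$ has two parts, and the members of each part share the weight $\alpha/2$ equally:

- the spaces $S_{j,l}$ with $j,l\le2\log_2n+1$;
- the bands $\{(u,t)\in Q\times[0,1]:\ p(u)<t\le p'(u)\}$, where $Q\subset[0,1]^k$ is a dyadic cube of side at least $1/n$, and $p,p'$ are polynomials of degree at most $d$ with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$.

The bands are similar to the strips of Arias-Castro *et al.* (2006). The collection depends only on $n$ and $d$. Its size is polynomial in $n$, although the degree grows quickly with $d$.

No simulation of quantiles is needed. We show in Section 6.2 that

$$q_S\le\sum_iv_i^2K_S(x_i,x_i)+\Big(\frac2{\alpha_S}\sum_{i\ne i'}K_S^2(x_i,x_{i'})\Big)^{1/2},\tag{3}$$

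and that, for a set $A$ containing $N_A$ design points,

$$|A|\,q_A\le2N_A\log(2/\alpha_A).\tag{4}$$

Theorems 1 and 4 remain true with the critical values given by (3) for the spaces $S_{j,l}$ and by (4) for the bands.

## 4. Power

Let $b(x)=E(v_1\mid x_1=x)$, so that $|b|\le1$. In the binary model, $b=\tanh(1)F$. In the regression model, symmetry gives

$$b(x)=\int_0^{F(x)}E\big[\cosh^{-2}(s+\varepsilon_1)\mid x_1=x\big]\,ds .$$

Hence in both models

$$b\ \text{has the sign of}\ F\quad\text{and}\quad|b|\ge c_0|F|,\tag{5}$$

where $c_0=\frac12\cosh^{-2}(1+\sigma)$. The transformation thus preserves the only structure that we assume, and no moment condition is needed.

**Theorem 2.** *There is a constant $C$, depending only on $\beta$, such that the test (2) has power at least $1-\beta$ whenever*

$$\|\Pi_Sb\|_2\ge Cn^{-1/2}(D_S/\alpha_S)^{1/4}\quad\text{for some }S\in\mathcal M,\tag{6}$$

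*or*

$$\Big|\int_Ab\Big|\ge Cn^{-1/2}\sqrt{|A|\log(2/\alpha_A)}\quad\text{for some set }A\in\mathcal M.\tag{7}$$

This is a second moment bound of a standard type for symmetrized statistics; see Fromont *et al.* (2013).

## 5. Rate of Testing

For $\gamma>0$, let $m=\lceil\gamma\rceil-1$. For $g:\mathbb R^k\to\mathbb R$, let $\|g\|_{(\gamma)}$ be the largest of the supremum norms of its derivatives of orders $0,\dots,m$ and the $(\gamma-m)$-Hölder constants of its derivatives of order $m$. For $R\ge1$, set

$$\mathcal C(\gamma,R)=\{G_g:\ \|g\|_{(\gamma)}\le R\}.$$

We say that $F$ *has its sign pattern in* a class of sets $\mathcal C$ if, for some $G\in\mathcal C$, $F\ge0$ on $G$ and $F\le0$ outside $G$. In either model, let $\rho_n(\mathcal C)$ be the infimum of the numbers $\rho$ with the following property: some test of level $\alpha$ has power at least $1-\beta$ at every distribution of the model for which $F$ has its sign pattern in $\mathcal C$ and $\|F\|_1\ge\rho$.

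The pair $(d,\gamma)$ is called *critical* in the following three cases:

- $\gamma=\gamma_2$ or $\gamma=d-1$;
- $d\ge7$ and $\gamma=\gamma_1$;
- $d=6$ and $1<\gamma<\gamma_2$.

From now on, $c$ and $C$ denote positive constants depending only on $d,\gamma,R,\sigma,\alpha,\beta$, and $\asymp$ denotes equality up to such constants.

**Theorem 3.** *Let $d\ge2$, $\gamma>0$ and $R\ge1$, and let $\kappa$ be given by the table of Section 1. In both models, if $(d,\gamma)$ is not critical, then*

$$cn^{-1/\kappa}\le\rho_n(\mathcal C(\gamma,R))\le Cn^{-1/\kappa}.$$

*If $(d,\gamma)$ is critical, these bounds hold with the additional factors $(\log n)^{-C}$ and $(\log n)^C$ respectively. The upper bounds are attained by tests of the form (2).*

**Theorem 4.** *In both models, for every $d\ge2$, $\gamma>0$ and $R\ge1$ and all large enough $n$, the test (2) based on $\mathcal M^*$ has power at least $1-\beta$ whenever $F$ has its sign pattern in $\mathcal C(\gamma,R)$ and*

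$$\|F\|_1\ge C(\log n)^Cn^{-1/\kappa}.$$

**Remarks.**

- The functions used in the lower bounds take values in $\{-1,0,1\}$, and always $\|F\|_p^p\le\|F\|_1$. So Theorem 3 remains true with $\|F\|_p^p$ in place of $\|F\|_1$, for $1\le p<\infty$. In particular, the $L_2$ rate is $n^{-1/(2\kappa)}$.
- In the regression model, the lower bounds use errors that are Gaussian at some points and a mixture of two Gaussians at the others. These errors satisfy the Bernstein-type condition of Durot and Rozenholc (2006). We make no claim about the smaller model with identically distributed errors, where the $|y_i|$ carry information on $F$.
- The role of dimension six has a heuristic explanation. Let $F$ equal $1$ on a layer of thickness $\delta$ below a smooth boundary and $-1$ on a similar layer above it. Its energy at frequencies of order $\tau\in[1,1/\delta]$ is about $\delta^4\tau^3$, and the detection threshold at these frequencies is $\tau^{d/2}/n$. The layer is thus most visible at high frequency when $d<6$, and at low frequency when $d>6$.

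Our method also applies without any assumption on signs. Let

$$\|F\|_{\mathcal C}=\sup_{G\in\mathcal C}\Big|\int_GF\Big|.$$

In the binary model, this is the Kolmogorov–Smirnov distance over $\mathcal C$ between the measures $P(x_1\in\cdot\,,y_1=1)$ and $P(x_1\in\cdot\,,y_1=-1)$. In that model, define $\rho_n'(\mathcal C)$ like $\rho_n(\mathcal C)$, with the alternative consisting of all $F$ such that $\|F\|_{\mathcal C}\ge\rho$.

**Theorem 5.** *Let $d\ge2$, $\gamma>0$ and $R\ge1$. Put $\kappa'=(3+r)/2$ if $\gamma\le1$, and $\kappa'=\max\{2,\,1+\min(r,d/2)\}$ if $\gamma\ge1$. In the binary model,*

$$\rho_n'(\mathcal C(\gamma,R))\asymp n^{-1/\kappa'}$$

*if $\gamma\notin\{2-2/d,\ d-1\}$. For these two values, the same holds up to powers of $\log n$.*

The exponents $\kappa$ and $\kappa'$ differ exactly when $d\ge7$ and $1<\gamma<(d-1)/3$. In that range, knowing that the signs follow the boundary exactly makes testing polynomially easier.

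Finally, consider two classes defined by shape. A *lower layer* is a set $G\subset[0,1]^d$ that contains, with any $x$, all points of the cube that are coordinatewise at most $x$.

**Corollary 1.**

1. *If $\mathcal C$ is the class of lower layers and $d\ge3$, then $\rho_n(\mathcal C)\asymp\rho_n'(\mathcal C)\asymp n^{-2/(d+2)}$.*
2. *If $\mathcal C$ is the class of convex subsets of the cube, then $\rho_n'(\mathcal C)\asymp n^{-2/(d+1)}$ for every $d\ge4$, and $\rho_n(\mathcal C)\asymp n^{-2/(d+1)}$ for $4\le d\le6$.*

For comparison, the empirical measure converges uniformly over these classes at the rates $n^{-1/d}$ and $n^{-2/(d+1)}$, logarithms aside (see Dudley, 1982). Testing improves on this rate for lower layers, but no test does so for convex sets.

## 6. Proofs

The three lemmas stated in this section are proved in Section 6.7. For an integer $J\ge0$, set

$$\omega_l=(2+\min(l,J-l))^{-2},\qquad l=0,\dots,J.$$

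Then $\omega_l=\omega_{J-l}\le1/4$ and $\sum_l\omega_l\le2$. Moreover $\omega_l^{-1}$ is bounded by both $(2+l)^2$ and $(2+J-l)^2$. Hence, for fixed $\theta\in\mathbb R$ and $p\ge0$,

$$\sum_{l=0}^J2^{\theta l}\omega_l^{-p}\le\begin{cases}C_{\theta,p}\,2^{\theta_+J}&\text{if }\theta\ne0,\\ (J+2)^{2p+1}&\text{if }\theta=0.\end{cases}\tag{8}$$

All our classes $\mathcal C$ contain the whole cube. So if $f$ has its sign pattern in $\mathcal C$, with associated set $G$, then

$$\|f\|_1=2\int_Gf-\int f\le3\|f\|_{\mathcal C}.\tag{9}$$

We also use the inclusion $\mathcal C(\gamma,R)\subset\mathcal C(\gamma',CR)$ for $\gamma'<\gamma$.

### 6.1. Proof of Theorem 1

The quantile $q_S$ depends on the data only through $(x_i,|v_i|)_{i\le n}$. Given these variables, $v$ has the distribution of $w\times v$. Therefore $P(T_S(v)>q_S)\le\alpha_S$, and we sum over $S$. $\square$

### 6.2. Proof of Theorem 2

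Write $T_S(v)=\sum_iv_i^2K_S(x_i,x_i)+U(v)$, where $U(v)=\sum_{i\ne i'}v_iv_{i'}K_S(x_i,x_{i'})$. The first term is invariant under changes of sign. Given the data, the second moment of $U(w\times v)$ is at most $V=2\sum_{i\ne i'}K_S^2(x_i,x_{i'})$. Markov's inequality gives (3), so the test rejects if $U(v)>\sqrt{V/\alpha_S}$.

Let $B=n\|\Pi_Sb\|_2^2$. Since $\iint K_S^2=D_S$ and $|v_i|\le1$, the variance formula for $U$-statistics gives

$$EV\le2n^2D_S,\qquad EU(v)=(n-1)B,\qquad\operatorname{var}U(v)\le4n^2B+2n^2D_S.$$

With probability at least $1-\beta$, we therefore have both

$$\sqrt{V/\alpha_S}\le2n\sqrt{D_S/(\beta\alpha_S)},\qquad U(v)\ge n\Big(B/2-\sqrt{(8B+4D_S)/\beta}\Big).$$

The second bound exceeds the first under (6), if $C$ is large enough.

For a set $A$, we have $|A|T_A(v)=Z^2$ with $Z=\sum_iv_i\mathbf 1_A(x_i)$, and (4) is Hoeffding's inequality. With probability at least $1-\beta$,

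$$N_A\le2n|A|/\beta,\qquad|Z|\ge n\Big|\int_Ab\Big|-\sqrt{2n|A|/\beta}.$$

Under (7) with $C$ large enough, the test rejects on this event. $\square$

### 6.3. Proof of the upper bounds in Theorems 3 and 5

We construct three collections. For each, we consider a distribution at which the power is less than $1-\beta$, so that neither (6) nor (7) holds. By (5) and (9), it suffices to bound $\|b\|_{\mathcal C}$ or, for Theorem 3, $\|b\|_1$.

*First collection.* By the entropy bound for Hölder balls (Kolmogorov and Tikhomirov, 1961), there are families $\mathcal C_l$ of at most $\exp(C2^{rl})$ sets such that every $G\in\mathcal C(\gamma,R)$ satisfies $|G\triangle G_l|\le2^{-l}$ for some $G_l\in\mathcal C_l$. We take $\mathcal C_0=\{\emptyset\}$.

For $l=1,\dots,J$, include all sets $G'\setminus G''$ and $G''\setminus G'$ with $G'\in\mathcal C_l$ and $G''\in\mathcal C_{l-1}$, and let them share the weight $\alpha2^{-l}$ equally. Then $\log(2/\alpha_A)\le C2^{rl}$ for these sets. We have

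$$\mathbf 1_G=(\mathbf 1_G-\mathbf 1_{G_J})+\sum_{l=1}^J\big(\mathbf 1_{G_l\setminus G_{l-1}}-\mathbf 1_{G_{l-1}\setminus G_l}\big),$$

and $|G_l\triangle G_{l-1}|\le3\cdot2^{-l}$. Since (7) fails,

$$\|b\|_{\mathcal C}\le2^{-J}+Cn^{-1/2}\sum_{l=1}^J2^{l(r-1)/2}.$$

Let $J$ be the largest integer with $2^J\le n^{1/\max(2,1+r)}$. Then

$$\|b\|_{\mathcal C}\le Cn^{-1/\max(2,1+r)},\tag{10}$$

with an additional logarithm if $r=1$.

The other two collections consist of nested spaces $S_0\subset\dots\subset S_J$ with weights $\alpha\omega_l/2$. Let $\Pi_l$ be the projector onto $S_l$, and $\Pi_{-1}=0$. For any $h\in L_2$, we have $(\Pi_l-\Pi_{l-1})h=\Pi_l(h-\Pi_{l-1}h)$. Since (6) fails,

$$|\langle b,h\rangle|\le|\langle b,h-\Pi_Jh\rangle|+Cn^{-1/2}\sum_{l=0}^J(D_{S_l}/\omega_l)^{1/4}\|h-\Pi_{l-1}h\|_2.\tag{11}$$

*Second collection.* Let $\gamma\le1$, so that $r\ge1$. Take $S_l=S_{\lceil l/\gamma\rceil,l}$, whose dimension is at most $C2^{l(1+r)}$. Over the base of a box, $g$ varies by at most $C2^{-l}$. So the boxes on which $h=\mathbf 1_{G_g}$ is not constant have total measure at most $C2^{-l}$. The function $h-\Pi_lh$ vanishes outside these boxes, and consequently

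$$\|h-\Pi_lh\|_2^2\le C2^{-l},\qquad\|h-\Pi_lh\|_1\le C2^{-l}.$$

By (11),

$$\|b\|_{\mathcal C}\le C2^{-J}+Cn^{-1/2}\sum_{l=0}^J2^{l(r-1)/4}\omega_l^{-1/4}.$$

Let $J$ be the largest integer with $2^J\le n^{2/(3+r)}$. By (8),

$$\|b\|_{\mathcal C}\le Cn^{-2/(3+r)},\tag{12}$$

with an additional power of $\log n$ if $r=1$.

*Third collection.* Let $1<\gamma\le d$ and $S_l=S_{l,l}$, whose dimension is at most $C2^{ld}$. Suppose that $b\ge0$ on $G_g$ and $b\le0$ elsewhere. We may then replace the indicator by any function that has the sign of $g(u)-t$. The following choice is smoother than $g(u)-t$ by half a derivative in $L_2$.

**Lemma 1.** *If $1<\gamma\le d$ and $\|g\|_{(\gamma)}\le R$, there is a function $h$ on $[0,1]^d$ such that*

$$|h(u,t)-(g(u)-t)|\le\tfrac12|g(u)-t|$$

*and, for all $l\ge0$,*

$$\|h-\Pi_lh\|_\infty\le C2^{-l\gamma},\qquad\|h-\Pi_lh\|_2\le C2^{-l(\gamma+1/2)}.$$

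Let $B=\|b\|_1$. The set where $|g(u)-t|\le B/4$ has measure at most $B/2$, and $|b|\le1$. Therefore

$$\langle b,h\rangle\ge\frac12\int|b(u,t)|\,|g(u)-t|\,du\,dt\ge\frac{B^2}{16}.$$

Put $\theta=(d-2)/4-\gamma$. By (11) and Lemma 1,

$$B^2\le CB2^{-J\gamma}+Cn^{-1/2}\sum_{l=0}^J2^{\theta l}\omega_l^{-1/4}.$$

If $\theta\ne0$, (8) yields $B\le C(2^{-J\gamma}+n^{-1/4}2^{J\theta_+/2})$. Let

$$\kappa_0=4+\frac{2\theta_+}\gamma=\max\Big\{4,\ 2+\frac{d-2}{2\gamma}\Big\},$$

and let $J$ be the largest integer with $2^{J\gamma}\le n^{1/\kappa_0}$. Then

$$\|b\|_1\le Cn^{-1/\kappa_0},\tag{13}$$

with an additional power of $\log n$ if $\theta=0$.

*Conclusion.* For Theorem 3, use (12) if $\gamma\le1$ and (10) if $\gamma\ge\gamma_2$. If $1<\gamma<\gamma_2$, use (12) with smoothness $1$ when $d\le6$, and (13) when $d\ge7$. For Theorem 5, use (12) with smoothness $\min(\gamma,1)$ if $\gamma<2-2/d$, and (10) otherwise. $\square$

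### 6.4. Proof of Theorem 4

The spaces of the second and third collections all belong to $\mathcal M^*$, with weights at least $c(\log n)^{-2}$. So (12) and (13) hold up to powers of $\log n$. It remains to prove the same for (10), and we may assume $\gamma\le d$.

Let $J$ be the largest integer with $2^{J\gamma}\le n^{1/\max(2,1+r)}$. Then $2^J\le n$. For $0\le j\le J$, define $g_j$ on each dyadic cube of side $2^{-j}$ as the Taylor polynomial of $g$ at its center, of degree $\lceil\gamma\rceil-1$, with coefficients rounded to $n^{-1}\mathbb Z$. For large $n$, these coefficients lie in $[-n,n]$, and $|g-g_j|\le C2^{-j\gamma}$ on $[0,1]^k$. Put $g_{-1}=0$.

Above each of the $2^{jk}$ cubes, $\mathbf 1_{G_{g_j}}-\mathbf 1_{G_{g_{j-1}}}$ is the difference of the indicators of two bands of measure at most $C2^{-j(k+\gamma)}$. For all bands, $\log(2/\alpha_A)\le C\log n$. If (7) fails, we obtain

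$$\Big|\int_{G_g}b\Big|\le C2^{-J\gamma}+C\sqrt{\frac{\log n}n}\sum_{j=0}^J2^{j(k-\gamma)/2}.$$

This is (10) up to a power of $\log n$. $\square$

### 6.5. Proof of the lower bounds in Theorems 3 and 5

*Reduction.* We use random functions $F$ with values in $\{-1,0,1\}$. In the regression model, let the error at $x$ be $\mathcal N(0,1)$ if $F(x)\ne0$, and $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$ if $F(x)=0$. Both distributions are allowed. The likelihood ratio of one observation with respect to the case $F=0$ is then $1+F(x)\tanh y$. In the binary model it is $1+F(x)y$.

Let $\mathcal L$ be the likelihood ratio of the sample, averaged over $F$. Let $F'$ be an independent copy of $F$ and $X=n\langle F,F'\rangle$. For a constant $c\in(0,1]$,

$$E_0\mathcal L^2=E(1+c\langle F,F'\rangle)^n\le(Ee^X)^c .$$

A test of level $\alpha$ has average power at most $\alpha+\frac12(E_0\mathcal L^2-1)^{1/2}$. This is less than $1-\beta$ as soon as

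$$Ee^X\le1+(1-\alpha-\beta)^2.\tag{14}$$

*The case $\gamma\ge k$.* Let $1/\delta$ be an integer, and cut $[0,1]^k$ into $n$ parts of equal measure. Above each part, independently, let $F$ be the indicator of one of the $1/\delta$ horizontal slabs of height $\delta$, chosen uniformly. Then $F\ge0$ and $\int F=\delta$. The variable $X/\delta$ is binomial with parameters $n$ and $\delta$, so $Ee^X\le\exp(2n\delta^2)$. Thus (14) holds with $\delta\asymp n^{-1/2}$. From now on, $\gamma<k$.

*The random surface.* Fix $J\ge0$. We build a tree of cubes, with root $[0,1]^k$ at level $0$. A cube $Q$ of level $j$ has center $c_Q$ and side $W_j$. Its *core* $Q^\circ$ is the concentric cube of side $(1-\omega_j)W_j$. If $j<J$, the children of $Q$ are obtained by cutting $Q^\circ$ into $2^k$ equal cubes. Cubes of level $J$ are called leaves, and $\Omega$ is the union of their cores. Since $\prod_j(1-\omega_j)\ge e^{-4}$, we have

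$$W_j\asymp2^{-j},\qquad|\Omega\cap Q|\asymp2^{-jk}\quad\text{for }Q\text{ of level }j.$$

Choose a smooth function $\phi_Q$, supported in the interior of $Q$ and equal to $1$ on $Q^\circ$, whose derivatives of each order $p\le\lceil\gamma\rceil$ are bounded by $C(2^j/\omega_j)^p$. For a small constant $c_1>0$, let

$$\Delta_j=c_1\omega_j^{\gamma+1}2^{-j\gamma},\qquad\delta=\Delta_J\asymp2^{-J\gamma}.$$

Let the $\xi_Q=(\xi_Q^0,\xi_Q^1)$ be independent and uniform on $[-1,1]\times[-1,1]^k$. With $g_0=1/2$, define

$$g(u)=g_0+\sum_{j=0}^J\ \sum_{Q\text{ of level }j}\Delta_j\phi_Q(u)\big(\xi_Q^0+2^j\,\xi_Q^1\cdot(u-c_Q)\big).$$

The terms of a given level have disjoint supports, and their derivatives of order $p$ are bounded by $C\Delta_j(2^j/\omega_j)^p$. So the contribution of level $j$ has norm $\|\cdot\|_{(\gamma)}$ at most $C\Delta_j(2^j/\omega_j)^\gamma=Cc_1\omega_j$. The same bound, with $j=J$, holds for $\delta\sum_L\zeta_L\phi_L$, where $L$ runs over the leaves and the $\zeta_L$ are arbitrary signs. Writing $\tilde g=g+\delta\sum_L\zeta_L\phi_L$, we get

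$$\|g-g_0\|_{(\gamma)}\le Cc_1,\qquad\|\tilde g-g_0\|_{(\gamma)}\le Cc_1,\tag{15}$$

where $C$ does not depend on $c_1$ or $J$. We fix $c_1$ so that these bounds and $\delta$ are at most $1/8$. Then $G_g$ and $G_{\tilde g}$ belong to $\mathcal C(\gamma,R)$.

*The layers.* For an integer $M\ge0$, start from the indicator of $(-2^{-M},0]$ and apply the operators $f\mapsto f-f(\cdot-2^{-i})$ for $i=M,\dots,1$. Call the result $\psi_M$. It equals $\pm1$ on $(-2^{-M},1-2^{-M}]$, equals $1$ on $(-2^{-M},0]$, and vanishes outside the former interval. Its Fourier transform satisfies

$$|\hat\psi_M(s)|\le C\min(|s|^M,|s|^{-1}).\tag{16}$$

We set

$$F(u,t)=\sum_L\zeta_L\mathbf 1_{L^\circ}(u)\,\psi_M\Big(\frac{t-g(u)}\delta\Big),$$

so that $\|F\|_1=\delta|\Omega|\ge c\delta$. Three choices are used.

- $M=0$, and the $\zeta_L$ are independent random signs, independent of $g$. Then $F\ge0$ on $G_{\tilde g}$ and $F\le0$ elsewhere. By (9), also $\|F\|_{\mathcal C}\ge c\delta$.
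- $M=1$ and $\zeta_L=1$. Then $F\ge0$ on $G_g$ and $F\le0$ elsewhere.
- $M=d$ and $\zeta_L=1$. Then $\|F\|_{\mathcal C}\ge\int_{G_g}F=2^{-d}\delta|\Omega|$.

We condition on the variables defining $F'$; all the bounds below are uniform in them. Let $\Psi(z)=\int\psi_M(s)\psi_M(s+z)\,ds$. The layers lie inside the cube, so $X=\sum_LX_L$ with

$$X_L=n\delta\,\zeta_L\zeta_L'\int_{L^\circ}\Psi\Big(\frac{g(u)-g'(u)}\delta\Big)du .$$

The variable $X_L$ depends only on $\zeta_L$ and on the $\xi_Q$ along the path from the root to $L$. Since $|\Psi|\le1$,

$$|X_L|\le\lambda:=n\delta2^{-Jk}\asymp n\delta^{1+r}.$$

The next lemma reduces (14) to bounds on second moments.

**Lemma 2.** *Consider a tree with levels $0,\dots,J$, in which every internal node has $N$ children, and attach independent random elements to the nodes. For each leaf $L$, let $X_L$ be a function of the elements on the path from the root to $L$. Let $X_Q$ be the sum of the $X_L$ over the leaves of the subtree rooted at $Q$, and let $\mathcal A_Q$ be generated by the elements attached to the strict ancestors of $Q$. Suppose that, for constants $a_0,\dots,a_{J+1}$,*

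$$E(X_Q^2\mid\mathcal A_Q)\le a_j\ \text{ for all }Q\text{ of level }j,\qquad X_L^2\le a_{J+1}\ \text{ for all leaves }L.$$

*If $a=\sum_ja_j\le(4N)^{-2}$, then $E\exp(\sum_LX_L)\le\exp(\sqrt a+4a)$.*

To bound $a_j$, we use the random affine function attached to $Q$.

**Lemma 3.** *Let $A\subset\mathbb R^k$ have finite positive measure, let $p:A\to\mathbb R$ be measurable and let $u_0\in\mathbb R^k$. Let $(\eta,\vartheta)$ be uniform on $[-\Delta,\Delta]\times[-\Theta,\Theta]^k$, and put $z=\delta/(\Theta|A|^{1/k})$. Then*

$$E\Big[\int_A\Psi\Big(\frac{p(u)+\eta+\vartheta\cdot(u-u_0)}\delta\Big)du\Big]^2\le C|A|^2\,\frac\delta\Delta\,H(z),$$

*where $H(z)=\min\{1,z^{\min(k,4M+1)}\}$ if $k\ne4M+1$, and $H(z)=\min\{1,z^k(1+\log_+(1/z))\}$ if $k=4M+1$. The constant depends only on $k$ and $M$.*

Fix $Q$ of level $j$ and put $i=J-j$. We have $\phi_Q=1$ on $\Omega\cap Q$. So, given all the variables other than $\xi_Q$, Lemma 3 applies to every $A\subset\Omega\cap Q$ of positive measure, with $\Delta=\Delta_j$ and $\Theta=2^j\Delta_j$. Note that

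$$\delta/\Delta_j\asymp2^{-i\gamma}\omega_i^{-\gamma-1}.\tag{17}$$

In all cases we take $a_{J+1}=\lambda^2$.

*The cases $M=1$ and $M=d$.* Take $A=\Omega\cap Q$, so that $z\asymp\delta/\Delta_j$. Let $d_M=\min(d,4M+2)$, which equals $d_*$ for $M=1$ and $d$ for $M=d$. Unless $M=1$ and $d=6$, Lemma 3 and (17) allow us to take

$$a_j=C(n\delta)^22^{-2jk}(\delta/\Delta_j)^{d_M}\le C\lambda^22^{i(2k-\gamma d_M)}\omega_i^{-C}.$$

If $\gamma d_M\ne2k$, (8) gives

$$a\le C\lambda^22^{J(2k-\gamma d_M)_+}\le C\big(n\delta^{1+\min(r,d_M/2)}\big)^2.\tag{18}$$

If $\gamma d_M=2k$, there is an additional factor $(J+2)^C$.

If $M=1$ and $d=6$, the bound on $a_j$ has an additional factor $C(1+i)$. For $\gamma>\gamma_2$, the terms decrease geometrically in $i$, and (18) is unchanged. For $\gamma\le\gamma_2$, (18) holds with a factor $(J+2)^C$.

*The case $M=0$.* The random signs make the $X_L$ conditionally orthogonal, so that

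$$E(X_Q^2\mid\mathcal A_Q)=\sum_{L\subset Q}E(X_L^2\mid\mathcal A_Q).$$

We apply Lemma 3 to each of these $2^{ik}$ terms, with $A=L^\circ$ and $z\asymp2^i\delta/\Delta_j$. We may thus take

$$a_j=C\lambda^22^{ik}(\delta/\Delta_j)H(z).$$

The bound $H\le1$ gives $a_j\le C\lambda^22^{i(k-\gamma)}\omega_i^{-C}$. Since $\gamma<k$, (8) yields

$$a\le C\lambda^22^{J(k-\gamma)}\le C\big(n\delta^{(3+r)/2}\big)^2.\tag{19}$$

If $k\ge2$, we also have $H(z)\le z$, which gives $a_j\le C\lambda^22^{i(d-2\gamma)}\omega_i^{-C}$. For $\gamma<d/2$, it follows that

$$a\le C\lambda^22^{J(d-2\gamma)}\le C\big(n\delta^{2+(d-2)/(2\gamma)}\big)^2.\tag{20}$$

*Conclusion.* For Theorem 3, use (19) if $\gamma\le1$, (20) if $1<\gamma\le\gamma_1$, and (18) with $M=1$ if $\gamma>\gamma_1$. In each case $a\le C(n\delta^\kappa)^2$, with at most an additional factor $(J+2)^C$ if $(d,\gamma)$ is critical.

By Lemma 2 with $N=2^k$, (14) holds once this bound is below a constant depending only on $d,\alpha,\beta$. Take the smallest $J$ for which this is so. Since $\delta\asymp2^{-J\gamma}$, we get $\delta\ge cn^{-1/\kappa}$ in the noncritical case. In the critical case, $J\le C\log n$ and $\delta\ge cn^{-1/\kappa}(\log n)^{-C}$.

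For Theorem 5, argue in the same way, with (19) if $\gamma\le1$ and with (18) for $M=d$ if $\gamma>1$. $\square$

### 6.6. Proof of Corollary 1

The difference $g-g'$ does not involve $g_0$. So the bounds on $X$ in Section 6.5 remain valid when $g_0$ is any fixed function with values in $[1/4,1/2]$.

*Lower layers.* Take $\gamma=1$ and $g_0(u)=1/2-(u_1+\dots+u_k)/(4k)$. For small $c_1$, (15) shows that $\tilde g$ is decreasing in each coordinate, so $G_{\tilde g}$ is a lower layer. Both lower bounds follow from (19) with $r=k$.

For the upper bounds, group the dyadic cubes of side $2^{-l}$ into at most $d2^{lk}$ chains in the direction $(1,\dots,1)$. The indicator of a lower layer is nonconstant on at most one cube of each chain. These cubes have total measure at most $d2^{-l}$, which is all that the proof of (12) with $\gamma=1$ uses.

*Convex sets.* Take $\gamma=2$ and $g_0(u)=1/2-(u_1^2+\dots+u_k^2)/(4k)$. For small $c_1$, (15) shows that $g$ is concave, so $G_g$ is convex. Here $r=k/2<d/2$. The lower bounds follow from (18), with $M=d$ for $\rho_n'$, and with $M=1$ for $\rho_n$ when $d\le6$.

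The convex subsets of the cube have $2^{-l}$-nets of cardinality at most $\exp(C2^{lk/2})$ for the Hausdorff distance (Bronshtein, 1976). By Steiner's formula, the same holds for the measure of the symmetric difference. So (10) holds with $r=k/2>1$, which gives the upper bounds. $\square$

### 6.7. Proof of the lemmas

*Proof of Lemma 1.* Let $\Lambda$ be a smooth, compactly supported function on $\mathbb R^k$, with integral $1$ and with vanishing moments of orders $1,\dots,d$. Let $g_j$ be the convolution of $g$ with $2^{jk}\Lambda(2^j\cdot)$, and let $e_j=g_{j+1}-g_j$. The kernel defining $e_j$, and all its derivatives, annihilate polynomials of degree at most $d$. By Taylor's formula and the Lipschitz continuity of $g$, for $|\nu|\le d+1$,

$$\|g-g_j\|_\infty\le C2^{-j\gamma},\qquad\|\partial^\nu e_j\|_\infty\le C2^{j(|\nu|-\gamma)},\qquad\|\partial^\nu g_j\|_\infty\le C2^{j(|\nu|-1)}\ \ (\nu\ne0).$$

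Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For a constant $j_0$, define

$$h_j(u,t)=e_j(u)\,\chi\big(2^j(g_j(u)-t)\big),\qquad h=g_{j_0}(u)-t+\sum_{j\ge j_0}h_j.$$

With $z=g(u)-t$, we have

$$z-h=\sum_{j\ge j_0}e_j(u)\big[1-\chi(2^j(g_j(u)-t))\big].$$

A nonzero term requires $|g_j(u)-t|>2^{-j}$. Since $\gamma>1$, this implies $|z|\ge2^{-j-1}$ when $j_0$ is large. Therefore

$$|z-h|\le C|z|\sum_{j\ge j_0}2^{-j(\gamma-1)}\le|z|/2$$

for large enough $j_0$. This is the first assertion.

The derivatives of $h_j$ of order $p\le d+1$ are bounded by $C2^{j(p-\gamma)}$. The projector $\Pi_l$ acts cube by cube, reproduces polynomials of degree $d$, and is bounded on $L_\infty$ uniformly in $l$. Hence

$$\|h_j-\Pi_lh_j\|_\infty\le C2^{-j\gamma}\min\{1,2^{(j-l)(d+1)}\}.$$

The function $h_j$ is supported within vertical distance $2^{1-j}$ of a graph with bounded Lipschitz constant. If $j\le l$, it follows that $h_j-\Pi_lh_j$ is supported on a set of measure at most $C2^{-j}$. If $j>l$, we use $\|h_j-\Pi_lh_j\|_2\le\|h_j\|_2$. In both cases,

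$$\|h_j-\Pi_lh_j\|_2\le C2^{-j(\gamma+1/2)}\min\{1,2^{(j-l)(d+1)}\}.$$

The term $g_{j_0}(u)-t$ is approximated uniformly within $C2^{-l(d+1)}$. Since $\gamma+1/2<d+1$, summation over $j$ gives the result. $\square$

*Proof of Lemma 2.* Let $m_Q$ and $V_Q$ be the mean and the variance of $X_Q$ given $\mathcal A_Q$. Put $B_j=2+32N\sum_{i>j}a_i$, so that $2\le B_j\le4$. We show by backward induction that, for $Q$ of level $j$,

$$\log E(e^{X_Q}\mid\mathcal A_Q)\le m_Q+B_jV_Q.\tag{21}$$

We use the inequality $e^z\le1+z+z^2$, valid for $z\le1$. For a leaf, $|X_L-m_L|\le2\sqrt a\le1$, and (21) follows.

Let $Q$ have level $j<J$. Let $\bar m$ and $\bar V$ be the sums of $m_{Q'}$ and of $V_{Q'}$ over its children $Q'$. Then $|\bar m|\le N\sqrt a$ and $0\le\bar V\le Na_{j+1}$. Given $\mathcal A_Q$ and the element attached to $Q$, the variables $X_{Q'}$ are independent. Taking all moments conditionally on $\mathcal A_Q$, we thus have

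$$m_Q=E\bar m,\qquad V_Q=\operatorname{var}\bar m+E\bar V,$$

and, by the induction hypothesis,

$$Ee^{X_Q-m_Q}\le Ee^Z,\qquad Z=\bar m-m_Q+B_{j+1}\bar V.$$

Now $Z\le2N\sqrt a+4Na\le1$. Therefore

$$\log Ee^Z\le EZ+EZ^2\le B_{j+1}E\bar V+2\operatorname{var}\bar m+32Na_{j+1}E\bar V\le B_jV_Q.$$

This proves (21). At the root, $m_Q\le\sqrt a$ and $V_Q\le a$. $\square$

*Proof of Lemma 3.* Denote the integral by $Y(\eta,\vartheta)$. As a function of $\eta\in\mathbb R$, it is bounded and integrable. Its Fourier transform at $\tau$ is $\delta\hat\Psi(\delta\tau)I(\tau,\vartheta)$, where

$$I(\tau,\vartheta)=\int_A\exp\big\{\mathrm i\tau\big(p(u)+\vartheta\cdot(u-u_0)\big)\big\}\,du.$$

The density of $\eta$ is at most $1/(2\Delta)$, so Plancherel's identity gives

$$EY^2\le\frac{\delta^2}{4\pi\Delta}\int|\hat\Psi(\delta\tau)|^2\,E|I(\tau,\vartheta)|^2\,d\tau.$$

Clearly $|I|\le|A|$. Plancherel's identity in $\mathbb R^k$, applied to $\mathbf 1_Ae^{\mathrm i\tau p}$, also gives

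$$E|I(\tau,\vartheta)|^2\le(2\Theta)^{-k}\int_{\mathbb R^k}|I(\tau,\vartheta)|^2\,d\vartheta=\Big(\frac\pi{\Theta|\tau|}\Big)^k|A|.$$

Substitute $s=\delta\tau$, and use $\hat\Psi=|\hat\psi_M|^2$ together with (16). This yields

$$EY^2\le C|A|^2\frac\delta\Delta\int_0^\infty\min(s^{4M},s^{-4})\min\{1,(z/s)^k\}\,ds.$$

The last integral is bounded uniformly in $z$. For $z\le1$, it is at most

$$z^{4M+1}+z^k\int_z^1s^{4M-k}\,ds+z^k .$$

It is therefore at most $CH(z)$ for all $z>0$. $\square$
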